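\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\jp}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Short Convergence Proofs for Fixed-Point Iterations in Time-Inconsistent Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Guo, Huang and Yu on the convergence of inner fixed-point iterations in time-inconsistent control. The theorem involves a rule that assigns a policy to each pair of auxiliary functions, and this rule can be understood in two ways. If the policy is the unique solution of their auxiliary optimal control problem, we prove the theorem under its printed hypotheses, without any contraction estimate. The proof shows that these hypotheses then force the dynamics to be uncontrolled. If the rule is arbitrary, we show that the printed statement is false. It becomes true when the norm in the Lipschitz hypothesis runs over future times only and omits the time derivative, and neither change can be dropped. A single Volterra inequality then gives convergence on the whole horizon, uniqueness of the fixed point and a factorial rate.
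\end{abstract}

\section{Introduction}
Time-inconsistency arises in stochastic control when the criterion depends on the initial time or state, or is nonlinear in an expectation. In place of an optimal policy one then looks for an equilibrium among the successive selves of the agent. \cite{Bjork2017} characterized such equilibria by an extended Hamilton--Jacobi--Bellman (HJB) system, in which the value function is coupled with two auxiliary functions $f$ and $g$.

Iterative methods for such equations have been studied mainly in the time-consistent case. \cite{KSS2020} proved exponential convergence of policy iteration using backward stochastic differential equations, and \cite{MWZ2026} treated entropy-regularized problems through probabilistic formulas for derivatives. \cite{HYZ2026} extended the latter method to time-inconsistent problems with a nondegenerate and uncontrolled diffusion coefficient.

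For deterministic policies, \cite{GHY2026}, hereafter GHY, split the extended HJB system into two stages. The first assigns a policy $\mu^{f,g}$ to a pair $(f,g)$, and the second evaluates this policy to obtain a new pair. Their main theoretical result, Theorem 4.2, which we call the \emph{GHY theorem}, states that the resulting sequence converges to a smooth fixed point. We know of no proof other than theirs. It bounds the iterates up to third derivatives, derives a contraction near the terminal time, and carries it backward along a partition with a recurrence lemma from \cite{HYZ2026}. The limit is then identified by uniform integrability. A simpler proof has to deal with three issues:
\begin{itemize}
\item \textbf{The meaning of the policy}: In Section 2.2 of GHY, the policy attached to $(f,g)$ is the solution of an auxiliary optimal control problem. In their Section 4 it is a given policy subject to certain bounds, and optimality is never used. Both readings must be addressed.
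\item \textbf{The range of times}: The policy is assumed to be Lipschitz in $(f,g)$ for a norm over all of $[0,T]$. The backward induction needs the policy at time $t$ to be controlled by a norm over $[t,T]$.
\item \textbf{The time derivative}: The same norm contains $\partial_tf$ and $\partial_tg$. These respond instantly to a change of policy, so they gain no small factor on a short interval.
\end{itemize}

\textbf{Our work}.\quad We settle the GHY theorem under both readings, in all dimensions, by two independent arguments.

Under the first reading, where the policy is the unique optimizer, Theorem \ref{thm:optimal} proves the statement as printed. Test functions $f$ turn any entry of the drift or covariance into a reward. A spike variation then shows that the optimal policies can be uniformly Lipschitz only if the action does not affect the dynamics. Hence the iteration is stationary after two steps.

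The second reading is the one that allows controlled dynamics. Here the printed statement cannot be proved, because Proposition \ref{prop:counter} refutes it. Theorem \ref{thm:general} obtains its full conclusion after the norm in the Lipschitz hypothesis is corrected for the last two issues above. No other hypothesis is strengthened, and for rules that are local in time the correction is automatic. The proof rests on one estimate for the iteration map $\Phi$,
\[
\|\Phi(u)-\Phi(v)\|_{[t,T]}^2\le C\int_t^T\|u-v\|_{[\ell,T]}^2\,d\ell .
\]
It needs no third derivatives of the iterates, no partition of $[0,T]$ and no recurrence lemma. The same estimate identifies the limit and gives uniqueness and a rate.

Iterating a Volterra inequality is the classical device of Picard and Lindel\"of; see \cite{W1952}. It is applied to HJB iterations by \cite{JW2026} and, in the form of exponentially weighted norms, by \cite{KSS2020}. We follow GHY and \cite{MWZ2026} in differentiating the stochastic flow and in reading the time derivative off the Kolmogorov equation. Our proofs use no result of these papers and quote only textbook facts on stochastic differential equations (SDEs).

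Section \ref{sec:model} sets up the iteration and the hypotheses. Sections \ref{sec:optimal} and \ref{sec:general} treat the first and the second reading. Section \ref{sec:examples} gives the counterexample and returns to the financial applications of GHY.

\paragraph{Notations.} We write $\jp{x}=(1+|x|^2)^{1/2}$, $\partial_x^j$ for the array of $x$-derivatives of order $j$, and $\|\cdot\|_{L^p}$ for the norm of $L^p(\Omega)$. A \emph{pair} $u=(f,g)$ consists of a real function $f(t,x,s,y)$ and an $\R^n$-valued function $g(t,x)$. We view it as one function on $([0,T]\times\R^n)^2$. Let $\mathcal D$ be the set of operators $\partial_x^j\partial_y^\alpha\partial_s^i$ with $i\le1$ and $j+|\alpha|\le2$, and put
\[
\|u\|_{[t,T]}:=\max_{D\in\mathcal D}\ \sup_{\ell\in[t,T]}\ \sup_{x,s,y}\frac{|Du(\ell,x,s,y)|}{\jp{x}^2}.
\]
The pairs for which every $Du$ is continuous and $\|u\|_{[0,T]}<\infty$ form a Banach space $\cX$. Let $\cX^1$ be the subspace on which $\partial_tu$ also exists and is continuous. Thus $u\in\cX^1$ implies $f\in C^{1,2,1,2}$ and $g\in C^{1,2}$. The norm $\|u\|_{(2)}$ of GHY is the sum of the suprema, over the whole domain, of
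\[
|u|,\ |\partial_tu|,\ |\partial_su|,\ |\partial_xu|,\ |\partial_x^2u|,\ |\partial_yu|,\ |\partial_y^2u|,\ |\partial_s\partial_xu|,\ |\partial_s\partial_x^2u|.
\]
Constants $C$ depend only on $T$, the dimensions and the constant $K$ below. Constants $C_p$ may also depend on $p$.

\section{Problem Formulations}\label{sec:model}

\subsection{The Inner Iteration}
Let $\cA\subseteq\R^d$ be an open set of actions and $W$ an $m$-dimensional Brownian motion. Under a policy $\mu:[0,T]\times\R^n\to\cA$, the state started from $(t,x)$ solves
\begin{equation}\label{eq:X}
dX_\ell=b(\ell,X_\ell,\mu(\ell,X_\ell))\,d\ell+\sigma(\ell,X_\ell,\mu(\ell,X_\ell))\,dW_\ell,\qquad X_t=x.
\end{equation}
We write $\Sigma=\sigma\sigma^\top$ and $\cL^a=\partial_t+b(t,x,a)\cdot\partial_x+\frac12\operatorname{Tr}(\Sigma(t,x,a)\partial_x^2)$. The agent at $(t,x)$ uses the criterion
\[
\Ex\Big[\int_t^Tr(t,x,\ell,X_\ell,\mu(\ell,X_\ell))\,d\ell+F(t,x,X_T)\Big]+G(x,\Ex[X_T]).
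\]

An \emph{update rule} assigns a policy $\mu^u$ to every pair $u$. For a function $\varphi$ of $(\ell,x,a)$, and possibly of $(s,y)$, set $\varphi^u(\ell,x):=\varphi(\ell,x,\mu^u(\ell,x))$. To treat $f$ and $g$ together, put $R:=(r,0)$ and $H(s,y,x):=(F(s,y,x),x)$. The inner iteration is $u_{k+1}=\Phi(u_k)$, where
\begin{equation}\label{eq:Phi}
\Phi(u)(t,x,s,y):=\Ex\Big[\int_t^TR^u(s,y,\ell,X_\ell)\,d\ell+H(s,y,X_T)\Big]
\end{equation}
and $X$ solves \eqref{eq:X} with $\mu=\mu^u$.

\begin{assumption}\label{ass:reg}
The functions and derivatives below are continuous, and there is a constant $K$ with the following properties.
\begin{itemize}
\item[(i)] $|b|+|\sigma|\le K(1+|x|+|a|)$, and the derivatives of $b,\sigma$ in $(x,a)$ of orders $1,2,3$ are bounded by $K$.
\item[(ii)] For $0\le j\le3$, the derivatives of order $j$ in $(y,x,a)$ of $r,F,\partial_sr,\partial_sF$ are bounded by $K(1+|x|+|a|)^{\max(2-j,0)}$. Also $|G(x,y)|\le K(1+|x|^2+|y|^2)$.
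\item[(iii)] For every pair $u$, $|\mu^u(t,x)|\le K\jp{x}$ and $|\partial_x^j\mu^u|\le K$ for $j=1,2,3$.
\end{itemize}
\end{assumption}

Assumptions 3.1 and 4.1 of GHY imply Assumption \ref{ass:reg}. They also ask for differentiability in the running time and for conditions on a parametric family of policies, which we do not need. Their remaining hypothesis is, given (iii), equivalent to
\begin{equation}\label{eq:GHYLip}
|\partial_x^j(\mu^u-\mu^v)(t,x)|\le K\jp{x}\,\|\tilde u-\tilde v\|_{(2)},\qquad j=0,1,2,
\end{equation}
whenever $\tilde u:=u/\jp{x}^2$ and $\tilde v:=v/\jp{x}^2$ have finite norm $\|\cdot\|_{(2)}$.

Under these hypotheses, the GHY theorem asserts that $(u_k)$ converges to a fixed point $(f,g)$ of $\Phi$ with $f\in C^{1,2,1,2}$ and $g\in C^{1,2}$. It requires $u_0$ and certain of its derivatives to be bounded. We shall not restrict $u_0$.

\subsection{Evaluation of a Single Policy}
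Consider an SDE whose coefficients $\bar b(\ell,x)$ and $\bar\sigma(\ell,x)$ are continuous, grow linearly, and have bounded continuous $x$-derivatives of orders $1,2,3$. Let $X$ be its solution from $(t,x)$, with $X_\ell=x$ for $\ell\le t$. We use three classical facts.
\begin{itemize}
\item[(F1)] For $p\ge2$, the map $(t,x)\mapsto X\in L^p(\Omega;C([0,T];\R^n))$ is continuous and has two $x$-derivatives, continuous in $(t,x)$. They solve the equations obtained by differentiating the SDE. Moreover, $\|\sup_\ell|X_\ell|\|_{L^p}\le C_p\jp{x}$ and $\|\partial_x^jX_\ell\|_{L^p}\le C_p$ for $j=1,2$, where $C_p$ depends on the coefficients only through their bounds (\citealt[Sections 2.5--2.8]{K1980}; \citealt[Sections 4.5--4.6]{K1990}).
\item[(F2)] Let $\bar R(\ell,x)$, $\bar H(x)$ and their first two $x$-derivatives be continuous and of polynomial growth. Then $\Ex[\int_t^T\bar R(\ell,X_\ell)d\ell+\bar H(X_T)]$ can be differentiated twice in $x$ under the expectation, is of class $C^{1,2}$, and solves the backward Kolmogorov equation. No ellipticity is required (\citealt[Sections 2.7--2.8 and Theorem 2.9.10]{K1980}).
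\item[(F3)] The law of $X$ depends on $\bar\sigma$ only through $\bar\sigma\bar\sigma^\top$ (\citealt[Chapters 5--6]{SV1979}).
\end{itemize}
Under Assumption \ref{ass:reg}, these facts apply to $(b^u,\sigma^u)$ with constants independent of $u$. We also record the chain rule
\begin{equation}\label{eq:chain}
\partial_x[\psi(Y)]=\psi'(Y)\,\partial_xY,\qquad
\partial_x^2[\psi(Y)]=\psi'(Y)\,\partial_x^2Y+\psi''(Y)(\partial_xY)^{\otimes2}.
\end{equation}

\begin{lemma}\label{lem:eval}
Let Assumption \ref{ass:reg} hold. For every pair $u$, we have $\Phi(u)\in\cX^1$, $\|\Phi(u)\|_{[0,T]}\le C$ and, componentwise,
\begin{equation}\label{eq:PDE}
-\partial_t\Phi(u)=R^u+b^u\cdot\partial_x\Phi(u)+\tfrac12\operatorname{Tr}\big(\Sigma^u\partial_x^2\Phi(u)\big).
\end{equation}
\end{lemma}
\begin{proof}
For $D\in\mathcal D$, the functions $DR^u$ and $DH$ are continuous and bounded by $C\jp{x}^2$. By dominated convergence in $(s,y)$ and by (F2) in $x$, we may apply $D$ under the expectation and the integral in \eqref{eq:Phi}. By \eqref{eq:chain} and (F1), the resulting integrands are continuous in probability in $(t,x,s,y)$ and have $L^2$-norm at most $C\jp{x}^2$. Hence $D\Phi(u)$ is continuous and bounded by $C\jp{x}^2$. Finally, (F2) gives \eqref{eq:PDE}, which shows that $\partial_t\Phi(u)$ is continuous.
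\end{proof}

\section{Convergence for the Auxiliary Optimal Policy via Test Rewards}\label{sec:optimal}
Given $u=(f,g)$, the auxiliary problem of GHY is to maximize, over feedback policies $\mu$,
\begin{equation}\label{eq:J}
J^u(t,x;\mu):=\Ex\Big[\int_t^T\tilde r_u(\ell,X_\ell,\mu(\ell,X_\ell))\,d\ell+F(T,X_T,X_T)+G(X_T,X_T)\Big],
\end{equation}
where, with $f^{s,y}:=f(\cdot,\cdot,s,y)$,
\begin{align*}
\tilde r_u(t,x,a):={}&r(t,x,t,x,a)-\cL^a[f(t,x,t,x)]+(\cL^af^{s,y})(t,x)\big|_{(s,y)=(t,x)}\\
&-\cL^a[G(x,g(t,x))]+\partial_yG(x,g(t,x))\cdot\cL^ag(t,x).
\end{align*}
Posing this problem presupposes that $G$ is $C^2$ and that \eqref{eq:J} converges absolutely, and we take this as part of its definition. A policy is \emph{optimal} if it maximizes $J^u(t,x;\cdot)$ for every $(t,x)$. It is \emph{the solution} of the auxiliary problem if it is the only continuous optimal policy.

\begin{lemma}\label{lem:rigid}
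Let Assumption \ref{ass:reg} hold, and let $\mu^u$ be optimal for $J^u$ for every $u\in\cX^1$. Then $b$ and $\Sigma$ do not depend on $a$.
\end{lemma}
\begin{proof}
Let $\beta$ be an entry $b_i$ or $\Sigma_{ij}$. Choose $q\in C_c^\infty(\R^n)$ with $q(z)=z_i$ or $q(z)=z_iz_j$, respectively, near $0$. Fix $t<T$, actions $a,a'$, and points $x,x'$ with $0<|x-x'|\le1$. Choose $\psi\in C_c^\infty(\R^n)$ with $\psi(x)=1$ and $\psi(x')=-1$. For $0<h<T-t$, let $\chi_h$ be a smooth probability density supported in $[t,t+h]$, and define $u_h=(f_h,0)\in\cX^1$ by
\[
f_h(\ell,z,s,y):=h^{-1}\chi_h(\ell)\,\psi(y)\,q(z-y).
\]
Since $f_h$ vanishes when $y=z$,
\begin{equation}\label{eq:test}
\tilde r_{u_h}(\ell,z,\cdot)=\tilde r_0(\ell,z,\cdot)+h^{-1}\chi_h(\ell)\,\psi(z)\,\beta(\ell,z,\cdot).
\end{equation}

Let $\mu$ be $\mu^{u_h}$ or one of the constant policies $a,a'$, and start $X$ from $(t,z)$ with $z\in\{x,x'\}$. By Assumption \ref{ass:reg}(iii), the following bounds are uniform in $h$. First, It\^o's formula for $G(\cdot,0)$, with localization and dominated convergence, gives
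\begin{align*}
J^0(t,z;\mu)=G(z,0)+\Ex\Big[&\int_t^Tr(\ell,X_\ell,\ell,X_\ell,\mu(\ell,X_\ell))\,d\ell\\
&+F(T,X_T,X_T)+G(X_T,X_T)-G(X_T,0)\Big]=O(1).
\end{align*}
Second, $\psi(\cdot)\beta(\ell,\cdot,\mu(\ell,\cdot))$ is Lipschitz uniformly in $\ell$, and $\Ex|X_\ell-z|=O(\sqrt h)$ on $[t,t+h]$. Therefore \eqref{eq:test} yields
\[
h\,J^{u_h}(t,z;\mu)=\psi(z)\int\chi_h(\ell)\,\beta(\ell,z,\mu(\ell,z))\,d\ell+O(\sqrt h).
\]
The policy $\mu^{u_h}$ does at least as well as $a$ from $x$, and at least as well as $a'$ from $x'$. Adding these two inequalities gives
\[
\int\chi_h(\ell)\big[\beta(\ell,x,a)-\beta(\ell,x',a')\big]d\ell
\le\int\chi_h(\ell)\big[\beta^{u_h}(\ell,x)-\beta^{u_h}(\ell,x')\big]d\ell+O(\sqrt h).
\]
By Assumption \ref{ass:reg}(i) and (iii), the integral on the right is at most $C\jp{x}|x-x'|$. Letting $h\to0$ and then $x'\to x$, we get $\beta(t,x,a)\le\beta(t,x,a')$. Equality follows by symmetry, and extends to $t=T$ by continuity.
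\end{proof}

\begin{theorem}\label{thm:optimal}
Let Assumption \ref{ass:reg} hold, and let $\mu^u$ be the solution of the auxiliary problem for every $u\in\cX^1$. Then $\Phi$ has a fixed point $u^*\in\cX^1$ such that $u_k=u^*$ for every initial pair $u_0$ and all $k\ge2$. In particular, the GHY theorem holds as printed for this update rule.
\end{theorem}
\begin{proof}
Let $u,v\in\cX^1$. By Lemma \ref{lem:rigid}, $\cL^a$ does not depend on $a$, so neither does $\tilde r_u-\tilde r_v$. By (F3), the state has the same law under $\mu^u$ and $\mu^v$. Hence, at every $(t,x)$,
\[
J^u(t,x;\mu^v)-J^u(t,x;\mu^u)=J^v(t,x;\mu^v)-J^v(t,x;\mu^u)\ge0 .
\]
So $\mu^v$ is optimal for $J^u$, which forces $\mu^v=\mu^u$. Thus $\Phi$ takes a single value $u^*$ on $\cX^1$. By Lemma \ref{lem:eval}, $u^*$ and all $u_k$ with $k\ge1$ lie in $\cX^1$, and the claim follows.
\end{proof}

\begin{remark}
The proof does not use \eqref{eq:GHYLip}. It shows how restrictive it is to impose the bounds in Assumption \ref{ass:reg}(iii) on the exact optimizer for every pair. In their applications, GHY check these bounds on parametric families only. To cover controlled dynamics, one must allow rules that are not optimal for every pair, as we do next.
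\end{remark}

\section{Convergence for General Update Rules via a Volterra Inequality}\label{sec:general}
We now drop optimality. Condition \eqref{eq:GHYLip} is then insufficient, by Proposition \ref{prop:counter}, and we replace the norm in it.

\begin{assumption}\label{ass:lip}
For all $u,v\in\cX^1$ and $(t,x)\in[0,T]\times\R^n$,
\[
|\partial_x^j(\mu^u-\mu^v)(t,x)|\le K\jp{x}\,\|u-v\|_{[t,T]},\qquad j=0,1,2.
\]
\end{assumption}

\begin{lemma}\label{lem:volterra}
Let Assumptions \ref{ass:reg} and \ref{ass:lip} hold. For all $u,v\in\cX^1$ and $t\in[0,T]$,
\begin{equation}\label{eq:volterra}
\|\Phi(u)-\Phi(v)\|_{[t,T]}^2\le C\int_t^T\|u-v\|_{[\ell,T]}^2\,d\ell .
\end{equation}
\end{lemma}
\begin{proof}
Put $\delta(\ell):=\|u-v\|_{[\ell,T]}$ and $\Delta(t):=(\int_t^T\delta(\ell)^2d\ell)^{1/2}$. We suppress $(s,y)$, on which no bound depends. We treat dynamics and rewards together, letting $\varphi$, $\nu$ and $j$ range over
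\begin{align*}
&\varphi\in\{b,\sigma\},&&\nu=0,&&0\le j\le2;\\
&\varphi\in\{\partial_y^\alpha\partial_s^iR,\ \partial_y^\alpha\partial_s^iH\}\ \ (i\le1),&&\nu=1,&&0\le j\le2-|\alpha|.
\end{align*}
On the set $|a|\le K\jp{z}$, the derivatives of $\varphi(\ell,z,a)$ in $(z,a)$ of orders $1,\dots,j+1$ are bounded by $C\jp{z}^\nu$.

\emph{Step 1: the chain rule.} Apply \eqref{eq:chain} with $Y=(z,\mu^u(\ell,z))$. The first two derivatives of $Y$ are bounded. When $(z,u)$ is replaced by $(\bar z,v)$, these derivatives and $Y$ itself change by at most $C(|z-\bar z|+\jp{z}\delta(\ell))$. Hence $|\partial_x^j\varphi^u(\ell,z)|\le C\jp{z}^\nu$ if $j\ge1$, and the mean value inequality gives
\begin{equation}\label{eq:coef}
|\partial_x^j\varphi^u(\ell,z)-\partial_x^j\varphi^v(\ell,\bar z)|\le C(\jp{z}+\jp{\bar z})^\nu\big(|z-\bar z|+\jp{z}\delta(\ell)\big).
\end{equation}
Here we move first $u$ to $v$ and then $z$ to $\bar z$ along segments. The actions trace a Lipschitz path in $\cA$, so $\cA$ need not be convex.

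Let $X$ and $\bar X$ start from $(t,x)$ under $\mu^u$ and $\mu^v$. At each time $\ell\ge t$, define
\begin{gather*}
e_{-1}:=\jp{X}\,\delta,\qquad e_j:=|\partial_x^jX-\partial_x^j\bar X|\quad(j=0,1,2),\\
\Lambda:=\jp{X}+\jp{\bar X},\qquad M:=(1+|\partial_xX|+|\partial_x\bar X|)^2+|\partial_x^2\bar X|.
\end{gather*}
By (F1), $\|M\|_{L^p}\le C_p$, $\|\Lambda\|_{L^p}\le C_p\jp{x}$ and $\|e_{-1}(\ell)\|_{L^p}\le C_p\jp{x}\delta(\ell)$. A second use of \eqref{eq:chain} gives
\begin{equation}\label{eq:key}
\big|\partial_x^j[\varphi^u(\ell,X_\ell)-\varphi^v(\ell,\bar X_\ell)]\big|\le C\Lambda^\nu\Big(e_j+M\sum_{k=-1}^{j-1}e_k\Big).
\end{equation}
Indeed, for $j=0$ this is \eqref{eq:coef}. For $j=2$, write $P_k=(\partial_x^k\varphi^u)(\ell,X_\ell)$ and $\bar P_k=(\partial_x^k\varphi^v)(\ell,\bar X_\ell)$. The derivative in \eqref{eq:key} equals
\[
P_1(\partial_x^2X-\partial_x^2\bar X)+(P_1-\bar P_1)\partial_x^2\bar X
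+P_2\big((\partial_xX)^{\otimes2}-(\partial_x\bar X)^{\otimes2}\big)+(P_2-\bar P_2)(\partial_x\bar X)^{\otimes2},
\]
where $|P_k|\le C\Lambda^\nu$ and $|P_k-\bar P_k|\le C\Lambda^\nu(e_0+e_{-1})$. For $j=1$ only the first two terms occur, with $\partial_x$ in place of $\partial_x^2$. Since $H$ does not involve the action, $e_{-1}$ can be omitted from \eqref{eq:key} when $\varphi=\partial_y^\alpha\partial_s^iH$.

\emph{Step 2: the dynamics.} We claim that
\begin{equation}\label{eq:flow}
\sup_{\ell\in[t,T]}\|e_j(\ell)\|_{L^p}\le C_p\jp{x}\Delta(t)\qquad\text{for all }p\ge2\text{ and }j=0,1,2.
\end{equation}
By (F1), $\partial_x^jX-\partial_x^j\bar X$ is an It\^o process that starts at $0$ and is bounded in $L^p$. Its coefficients obey \eqref{eq:key} with $\nu=0$. The Burkholder--Davis--Gundy, Minkowski and H\"older inequalities therefore give
\[
\|e_j(\ell)\|_{L^p}^2\le C_p\int_t^\ell\|e_j(\tau)\|_{L^p}^2\,d\tau+C_p\sum_{k=-1}^{j-1}\int_t^T\|e_k(\tau)\|_{L^{2p}}^2\,d\tau .
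\]
Each integral in the sum is at most $C_p\jp{x}^2\Delta(t)^2$. This holds for $k=-1$ by the bound on $e_{-1}$, and for $k\ge0$ by induction on $j$. Gronwall's lemma proves \eqref{eq:flow}.

\emph{Step 3: the rewards.} Take $\nu=1$ in \eqref{eq:key}. Since $\|\Lambda M\|_{L^2}\le C\jp{x}$, the Cauchy--Schwarz inequality and \eqref{eq:flow} bound the expectation of the left side by $C\jp{x}^2(\delta(\ell)+\Delta(t))$ for the running reward, and by $C\jp{x}^2\Delta(t)$ for the terminal reward. Differentiating \eqref{eq:Phi} as in Lemma \ref{lem:eval} and using $\int_t^T\delta\le\sqrt T\Delta(t)$, we obtain
\[
|D\Phi(u)-D\Phi(v)|(t,x,s,y)\le C\jp{x}^2\Delta(t),\qquad D\in\mathcal D.
\]
As $\Delta$ is nonincreasing, this is \eqref{eq:volterra}.
\end{proof}

\begin{theorem}\label{thm:general}
Let Assumptions \ref{ass:reg} and \ref{ass:lip} hold. Then $\Phi$ has exactly one fixed point $u^*=(f,g)$. It lies in $\cX^1$, so $f\in C^{1,2,1,2}$ and $g\in C^{1,2}$. For every initial pair $u_0$,
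\[
\|u_{k+1}-u^*\|_{[0,T]}\le\frac{C^{k+1}}{\sqrt{k!}},\qquad k\ge0,
\]
and $\partial_tu_k\to\partial_tu^*$ locally uniformly.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:eval}, $\Phi$ takes its values in a bounded subset of $\cX^1$. Iterating \eqref{eq:volterra} gives
\begin{equation}\label{eq:factorial}
\|\Phi^k(u)-\Phi^k(v)\|_{[t,T]}^2\le\frac{C^k(T-t)^k}{k!}\,\|u-v\|_{[0,T]}^2,\qquad u,v\in\cX^1 .
\end{equation}
With $(u,v)=(u_2,u_1)$, this shows that the increments of $(u_k)_{k\ge1}$ are summable. So $u_k$ converges in $\cX$ to some $u^*$. By \eqref{eq:coef} with $\bar z=z$, the functions $b^{u_k},\sigma^{u_k},R^{u_k}$ are locally uniformly Cauchy. By \eqref{eq:PDE}, so are the functions $\partial_tu_{k+1}$. Hence $u^*\in\cX^1$ and $\partial_tu_k\to\partial_tu^*$ locally uniformly. Now \eqref{eq:volterra} gives $\Phi(u^*)=\lim_k\Phi(u_k)=u^*$. Finally, apply \eqref{eq:factorial} with $u=u_1$ and with $v$ any fixed point. This gives both $v=u^*$ and the rate.
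\end{proof}

\begin{remark}\label{rem:local}
Suppose that the rule is local in time, meaning that $\mu^u(t,\cdot)$ is determined by the slice $u(t,\cdot)$. Then \eqref{eq:GHYLip} implies Assumption \ref{ass:lip}, with a larger $K$. To see this, freeze the time by setting $u^t(\ell,\cdot):=u(t,\cdot)$ for all $\ell$. The policy at time $t$ is unchanged. The pair $u^t$ has zero time derivative, and the first two derivatives of $\jp{x}^{-2}$ are $O(\jp{x}^{-2})$. Hence $\|u^t/\jp{x}^2\|_{(2)}\le C\|u\|_{[t,T]}$, and likewise for $v$ and $u-v$. It remains to apply \eqref{eq:GHYLip} to $u^t$ and $v^t$. So the GHY theorem holds as printed for these rules too.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{An Iteration with Period Two}
\begin{proposition}\label{prop:counter}
There are data and update rules that satisfy the hypotheses of the GHY theorem and for which the iteration started at $u_0=0$ does not converge, even pointwise.
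\end{proposition}
\begin{proof}
Take $n=m=d=1$, $T=1$, $\cA=\R$, $b=0$, $\sigma=1$, $F=G=0$ and $r(s,y,t,x,a)=(t-s)a$. Consider either of the rules
\[
\text{(a)}\quad\mu^u\equiv\cos\big(\pi f(0,0,0,0)\big),\qquad\qquad
\text{(b)}\quad\mu^u\equiv\cos\big(\tfrac\pi2\,\partial_tf(1,0,0,0)\big).
\]
The data are smooth, all first derivatives of $r$ grow at most linearly, and the policies are constants in $[-1,1]$. Assumption \ref{ass:reg} holds, and so does \eqref{eq:GHYLip} with $K=\pi$, because $\tilde u=u$ at $x=0$.

Evaluating a constant policy $c$ gives $f=c\int_t^1(\ell-s)\,d\ell$ and $g=x$. For such a pair, $\tilde r_u=c(1-t)$ and $J^u=c(1-t)^2/2$ under every policy. So the conditions of GHY on a parametric family hold along the iteration, with the family of constant policies.

Since $f(0,0,0,0)=c/2$ and $\partial_tf(1,0,0,0)=-c$, both rules choose $\cos(\pi c/2)$ as the next policy. Starting from $u_0=0$, the policies are $1,0,1,0,\dots$, and $f_k(0,0,0,0)$ alternates between $0$ and $1/2$.
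\end{proof}

\begin{remark}
Rule (a) uses no time derivative, so removing $\partial_t$ from the norm in \eqref{eq:GHYLip} is not enough. Rule (b) looks only at the terminal time, so restricting that norm to $[t,T]$ is not enough either. Moreover, $r(t,x,t,x,a)=0$ and the dynamics are uncontrolled, so every policy is optimal for $J^u$. Hence Theorem \ref{thm:optimal} fails if ``the solution'' is replaced by an arbitrary choice among optimal policies.
\end{remark}

\subsection{Financial Applications}
The correction in Assumption \ref{ass:lip} is compatible with both applications in Section 6 of GHY. In mean-variance portfolio management,
\[
b=r_0x+(b_0-r_0)a,\quad\sigma=\sigma_0a,\quad r=0,\quad F=x-\tfrac\gamma2x^2,\quad G=\tfrac\gamma2y^2,
\]
with $\sigma_0,\gamma>0$. Suppose that $f$ does not depend on $(s,y)$ and that $g$ is affine in $x$ with slope $\theta(t)>0$. Then $\tilde r_u=-\frac\gamma2\sigma_0^2\theta(t)^2a^2$, and the terminal reward in \eqref{eq:J} is $X_T$. Pointwise maximization gives
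\[
\mu^u(t)=\frac{b_0-r_0}{\gamma\sigma_0^2}\,\frac{e^{r_0(T-t)}}{\theta(t)^2}.
\]
Extend this rule to all pairs by letting $\theta(t)$ be the projection of $\partial_xg(t,0)$ onto $[e^{-|r_0|T},e^{|r_0|T}]$. Assumptions \ref{ass:reg} and \ref{ass:lip} then hold. The projection is inactive for $k\ge1$, because $g_k$ has slope $e^{r_0(T-t)}$.

In the optimal tracking problem, the state is $(x,z)$ and the policy found by GHY has the form $c_1x+c_2zB(t)/A(t)$. Here $A(t)$ and $B(t)$ are integrals over $[t,T]$, against exponential kernels, of affine functions of $\partial_s\partial_x^2f$ and $\partial_s\partial_x\partial_zf$, which may be evaluated at the zero state. Thus $A(t)/(T-t)$ and $B(t)/(T-t)$ are Lipschitz in $u$ for $\|\cdot\|_{[t,T]}$, uniformly in $t$. Project them onto compact intervals, the first inside $(0,\infty)$, in place of the compact parameter set used by GHY. The resulting rule satisfies both assumptions, and Theorem \ref{thm:general} applies to it.

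\begin{thebibliography}{}
{\small
\bibitem[Bj{\"o}rk et al.(2017)]{Bjork2017} Bj{\"o}rk, T., Khapko, M. and Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. {\it Finance and Stochastics}, {\bf 21}(2): 331--360.

\bibitem[Guo et al.(2026)]{GHY2026} Guo, X., Huang, Y. and Yu, X. (2026). Deterministic policy gradient for learning equilibrium in time-inconsistent control problems. {\it Preprint}, available at arXiv:2606.11798.

\bibitem[Huang et al.(2026)]{HYZ2026} Huang, Y.-J., Yu, X. and Zhang, K. (2026). Policy iteration achieves regularized equilibrium under time inconsistency. {\it Preprint}, available at arXiv:2603.06145.

\bibitem[Ji and Wang(2026)]{JW2026} Ji, S. and Wang, X. (2026). Variable-coefficient parabolic equations and finite-horizon Hamilton--Jacobi--Bellman equations in augmented spectral Barron spaces. {\it Preprint}, available at arXiv:2609.00529.

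\bibitem[Kerimkulov et al.(2020)]{KSS2020} Kerimkulov, B., \v{S}i\v{s}ka, D. and Szpruch, \L. (2020). Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. {\it SIAM Journal on Control and Optimization}, {\bf 58}(3): 1314--1340.

\bibitem[Krylov(1980)]{K1980} Krylov, N. V. (1980). {\it Controlled Diffusion Processes}. Springer-Verlag, New York.

\bibitem[Kunita(1990)]{K1990} Kunita, H. (1990). {\it Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press.

\bibitem[Ma et al.(2026)]{MWZ2026} Ma, J., Wang, G. and Zhang, J. (2026). Convergence analysis for entropy-regularized control problems: A probabilistic approach. {\it SIAM Journal on Control and Optimization}, {\bf 64}(2): 816--842.

\bibitem[Stroock and Varadhan(1979)]{SV1979} Stroock, D. W. and Varadhan, S. R. S. (1979). {\it Multidimensional Diffusion Processes}. Springer-Verlag, Berlin.

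\bibitem[Weissinger(1952)]{W1952} Weissinger, J. (1952). Zur Theorie und Anwendung des Iterationsverfahrens. {\it Mathematische Nachrichten}, {\bf 8}: 193--212.
}
\end{thebibliography}
\end{document}
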